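\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Markovian Iteration for $Z$-Coupled FBSDEs Can Be Unstable\\ with Finitely Supported Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markovian iteration for scalar forward-backward stochastic differential equations (FBSDEs) with a $Z$-dependent drift and a nondegenerate deterministic diffusion. Huang and Oosterlee (2025) used the smoothing effect of Gaussian increments to prove, under contraction conditions, geometric convergence uniformly in the number $N$ of time steps. We show that their theorem fails for every finitely supported increment law of mean zero and variance one, including the binomial law and the Gauss--Hermite rules.

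Given such a law, a time horizon and a sequence $M_N=o(\sqrt N)$, we construct one FBSDE with unit diffusion, zero driver, linear terminal function and a drift of arbitrarily small Lipschitz constant. Its solution has $Y_0=0$. For infinitely many $N$, the $m$-th approximation of $Y_0$ is at least $2^m$ for all $m_0\le m\le M_N$, where $m_0$ depends only on the number of atoms. For this equation, $O(\sqrt N)$ iterations restore accuracy. In the opposite direction, we extend the uniform convergence theorem, on short horizons, to all standardized increment laws with an absolutely continuous component.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the numerical approximation of the scalar coupled FBSDE
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\,\mathrm ds+\int_0^t\sigma(s)\,\mathrm dW_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,\mathrm ds-\int_t^T Z_s\,\mathrm dW_s,
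\end{aligned}
\right.
\end{equation}
where $W$ is a Brownian motion and the coefficients are deterministic. Under suitable conditions, the solution has the form $Y_t=u(t,X_t)$, $Z_t=v(t,X_t)$. The Markovian iteration approximates the decoupling fields $u$ and $v$ on a time grid. Each iteration inserts the previous fields into the forward equation and solves the resulting decoupled problem.

Bender and Zhang \cite{BZ} introduced the method and proved its convergence for forward coefficients independent of $Z$, under weak coupling or monotonicity conditions. They identified the control of the iterated fields as the obstacle to $Z$-coupling. Huang and Oosterlee \cite{HO} overcame this obstacle for \eqref{eq:fbsde} by writing the discrete $Z$-field as the derivative of a Gaussian convolution. The coupled Euler system itself, as distinct from this iteration for solving it, has been analyzed under monotonicity conditions in \cite{RSZ} and under a contraction condition in \cite{Zh}. Lower bounds are known for the Picard iteration of BSDEs \cite{HKN}, where they limit the speed of a convergent method.

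Many algorithms replace the Brownian increments by variables with finitely many values, so that conditional expectations become finite sums. Random walk approximations of BSDEs and decoupled FBSDEs are studied in \cite{BDM,GLL,Ta}. For coupled equations, discrete increments enter the layer methods of \cite{MT} and the quantization scheme of \cite{DM}. Moreover, the contraction argument in \cite{HO} uses only the first two moments of the increments once the Lipschitz bounds are available. It is therefore natural to ask whether Gaussian smoothing is needed for the result or only for its proof.

We show that some smoothing is needed. For every finitely supported law of mean zero and variance one, Theorem~\ref{thm:main} gives an FBSDE that satisfies all the hypotheses of \cite{HO} and for which the iteration is unstable along a sequence of grids. The drift is Lipschitz in all variables, including time, with an arbitrarily small constant, and it is the same for all grids. The error grows exponentially from a fixed iteration index up to any prescribed $o(\sqrt N)$. In particular, matching finitely many Gaussian moments cannot preserve the theorem. We know of no earlier counterexample of this kind.

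Two further results delimit the example. Proposition~\ref{prop:upper} shows that an instability in this class lasts at most $O(\sqrt N)$ iterations. Theorem~\ref{thm:positive} shows that, for small $T$, uniform geometric convergence holds whenever the increment law has a nonzero absolutely continuous component. Its proof uses the refined basic coupling of Luo and Wang \cite{LW}, in the discrete form of Huang, Majka and Wang \cite{HMW}, and a concave distance with a jump at zero as in \cite{EM,HMW}.

Section~\ref{sec:scheme} defines the scheme and a class of test equations. Section~\ref{sec:neg} constructs the unstable example, and Section~\ref{sec:pos} proves the two convergence results. Section~\ref{sec:conclusion} discusses what remains open. Three auxiliary lemmas are proved in the appendix.

\section{The Markovian iteration with general increments}\label{sec:scheme}

Let $\xi,\xi_0,\xi_1,\dots$ be independent with a common law $\mu$. We always assume $\E\xi=0$ and $\E\xi^2=1$. On the grid $\pi=\{t_i=ih\}_{i=0}^N$, with $h=T/N$, we use the increments $\sqrt h\,\xi_i$ and write $\sigma_i=\sigma(t_i)$. As in \cite{HO}, the iteration starts from $u_i^{\pi,0}=v_i^{\pi,0}=0$ for $i<N$. For $m\ge1$, set $u_N^{\pi,m}=g$ and, for $i=N-1,\dots,0$,
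\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
A_i^{\pi,m}(x)&=x+h\,b\bigl(t_i,x,u_i^{\pi,m-1}(x),v_i^{\pi,m-1}(x)\bigr),\\
v_i^{\pi,m}(x)&=h^{-1/2}\,\E\bigl[\xi\,u_{i+1}^{\pi,m}\bigl(A_i^{\pi,m}(x)+\sigma_i\sqrt h\,\xi\bigr)\bigr],\\
u_i^{\pi,m}(x)&=\E\bigl[u_{i+1}^{\pi,m}\bigl(A_i^{\pi,m}(x)+\sigma_i\sqrt h\,\xi\bigr)\bigr]
+h f\bigl(t_i,x,u_i^{\pi,m}(x),v_i^{\pi,m}(x)\bigr).
\end{aligned}
\right.
\end{equation}
Expectations are exact, and $h$ is small enough for the last equation to be a contraction in $u_i^{\pi,m}(x)$. The approximation of $Y_0$ is $Y_0^{\pi,m}=u_0^{\pi,m}(x_0)$. For $\mu=\mathcal N(0,1)$, this is the scheme of \cite{HO}.

Up to the names of the constants, the following are Assumptions 1--3 of that paper.

\begin{assumption}\label{ass:lip}
The functions $b$ and $f$ are $C_0$-Lipschitz in each of $x,y,z$, and $g$ is $C_0$-Lipschitz. The functions $b(\cdot,0,0,0)$ and $f(\cdot,0,0,0)$ are bounded.
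\end{assumption}

\begin{assumption}\label{ass:sigma}
There are constants such that $0<\underline\sigma\le|\sigma(t)|\le\overline\sigma$ on $[0,T]$.
\end{assumption}

\begin{assumption}\label{ass:g}
The derivative $g'$ exists and is $C_0$-Lipschitz.
\end{assumption}

For Gaussian increments, \cite[Theorems 3.4 and 3.7]{HO} give uniform Lipschitz bounds and geometric convergence under these assumptions and three explicit inequalities between $T$ and the constants. Suppose also that the coefficients are $1/2$-H\"older in time and that the exact fields have the Lipschitz and H\"older regularity of \cite[Assumption 5]{HO}. Then \cite[Corollary 3.10]{HO} implies, for small $h$,
\begin{equation}\label{eq:HO}
|Y_0^{\pi,m}-Y_0|^2\le C(1+|x_0|^2)(h+\rho^{m-1}),
\end{equation}
with $C$ and $\rho<1$ independent of $h$ and $m$.

Our example belongs to the class of \emph{test equations}
\begin{equation}\label{eq:test}
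\begin{gathered}
\sigma=1,\qquad f=0,\qquad g(x)=x,\qquad x_0=0,\\
b(t,x,y,z)=B(t,x,y-x,z-1),\qquad B(t,x,0,0)=0.
\end{gathered}
\end{equation}
They are solved by $X=Y=W$ and $Z=1$. On every grid and for every $\mu$, the exact fields $u_i(x)=x$, $v_i(x)=1$ form a fixed point of \eqref{eq:scheme}.

The errors have a simple representation. Given \emph{displacements} $D_j^m:\R\to\R$, consider the chain
\[
X_i=x,\qquad X_{j+1}=X_j+D_j^m(X_j)+\sqrt h\,\xi_j,
\]
and define
\begin{equation}\label{eq:rep}
\Sigma=\sum_{j=i}^{N-1}D_j^m(X_j),\qquad
e_i^m(x)=\E\Sigma,\qquad
\zeta_i^m(x)=h^{-1/2}\E[\xi_i\Sigma].
\end{equation}
For a test equation and $D_j^m(x)=A_j^{\pi,m}(x)-x$, the tower property gives $u_i^{\pi,m}(x)=x+e_i^m(x)$ and $v_i^{\pi,m}(x)=1+\zeta_i^m(x)$. The next iteration then has displacements
\begin{equation}\label{eq:feedback}
D_i^{m+1}(x)=hB\bigl(t_i,x,e_i^m(x),\zeta_i^m(x)\bigr).
\end{equation}
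The first displacements are $hB(t_i,x,-x,-1)$. We will prescribe a sequence of displacements and then construct a Lipschitz function $B$ that reproduces it.

\section{Instability analysis}\label{sec:neg}

The purpose of this section is to prove the following result.

\begin{theorem}[Instability for finitely supported increments]\label{thm:main}
Let $\mu$ have mean zero, variance one and a finite support of $r$ points, and put $m_0=18(56r+43)$. Let $T,\varepsilon>0$, and let $M_N$ be integers with $M_N=o(\sqrt N)$. There is a test equation \eqref{eq:test} whose drift is $\varepsilon$-Lipschitz in each of $t,x,y,z$, with $b(t,x,0,0)$ bounded, such that for infinitely many $N$,
\[
Y_0^{\pi,m}\ge2^m\qquad\text{for all }m_0\le m\le M_N.
\]
\end{theorem}

\begin{remark}[The example satisfies the hypotheses of \cite{HO}]
In the notation of \cite{HO}, we have $\theta_3=\Lip(g')=0$ and $g_x=1$, and we may take $b_x=b_y=b_z=4\varepsilon^2$. Choose $\bar L=2e^{\theta_2T}$ and $\bar V=1$ there. As $\varepsilon\to0$, their constants $K_B$ and $\rho_\eta$ tend to zero, so their conditions (3.15), (3.16) and $\rho_\eta<1$ hold. Their Assumptions 4 and 5 hold because $b$ is Lipschitz in time, $u(t,x)=x$ and $v=1$. For small $\varepsilon$, the same equation therefore satisfies \eqref{eq:HO} with Gaussian increments.
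\end{remark}

The construction rests on the fact that finitely many increments are all close to multiples of a small length $\delta$. The noise then hardly changes $x$ modulo $\delta$, and we can use three nearby residues $0,w,2w$ as separate sites. At one site, a single increment decides whether the chain moves to a site of value $J$ or to a site of value zero. By \eqref{eq:rep}, this \emph{branching} produces a $Z$-error of order $J/\sqrt h$. In the next iteration, the chain stays at the first site and \emph{collects} the drift caused by that error. A large multiple of $\sqrt N$ steps gives a value larger than $J$, and the process repeats in an earlier time window.

Section~\ref{sec:prelim} fixes the scales. Section~\ref{sec:seed} shows how the first three iterations separate the sites, and Section~\ref{sec:amp} describes the amplification. Section~\ref{sec:drift} realizes both by a Lipschitz drift on one grid. Section~\ref{sec:glue} combines infinitely many grids.

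\subsection{Preliminaries}\label{sec:prelim}

Let $\xi_{\max}>0$ be the largest atom. Set
\[
\kappa_0=\tfrac12\xi_{\max}\,\mu(\{\xi_{\max}\})\in(0,\tfrac12],
\qquad q=56r+43,
\]
so that $m_0=18q$. Fix an even integer $G\ge\max\{16/\kappa_0^2,\,8/\varepsilon\}$. In particular, $G\ge64$. We write $G^{\Z}$ for the set of integer powers of $G$.

Let $N$ be a power of $G^8$, let $M=\max\{M_N,m_0\}$, and let $n$ be an \emph{odd} integer with
\begin{equation}\label{eq:n}
G^{3/2}\le n\sqrt h\le2G^{3/2}.
\end{equation}
All assertions below are for sufficiently large $N$. The symbols $O$ and $o$ refer to $N\to\infty$, uniformly in $n$, the state and all indices.

\paragraph{Spatial scales.}
Put $\delta_0=hN^{-4q}$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le Q\le N^{14r}$ such that all $r$ values of $Q\sqrt h\,\xi/\delta_0$ lie within $N^{-14}$ of an integer. Denote this integer by $\hat\xi$, and define
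\begin{gather*}
\delta=\delta_0/Q,\qquad \alpha=\delta N^{-1},\qquad d_1=\delta N^{-3},\qquad d_2=\delta N^{-4},\\
\ell=\delta N^{-10},\qquad w=\delta N^{-12},\qquad \eta=\delta N^{-14}.
\end{gather*}
Then
\begin{equation}\label{eq:lattice}
|\sqrt h\,\xi-\delta\hat\xi|\le\eta.
\end{equation}
Since $\delta=o(\sqrt h)$, the map $\xi\mapsto\hat\xi$ is strictly increasing on the atoms. Let $\langle x\rangle\in[-\delta/2,\delta/2)$ be the representative of $x$ modulo $\delta$.

The next two lemmas are proved in the appendix. The first supplies a decision that is correlated with the latest increment, whatever the current state.

\begin{lemma}[Colouring]\label{lem:colour}
There is a function $\hat c:\Z\to\{0,1\}$ such that $\kappa(s)=\E[\xi\,\hat c(s+\hat\xi)]$ satisfies
\[
\kappa_0\le|\kappa(s)|\le1,\qquad \E\,\hat c(s+\hat\xi)\ge\kappa_0^2\qquad\text{for all }s\in\Z.
\]
\end{lemma}

Define $c(x)=\hat c(s)$ for $|x-s\delta|\le\delta/4$, and interpolate linearly between these intervals. The second lemma expresses a steep function of $x$ as a slowly varying function of a steeper one.

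\begin{lemma}[Extension from a graph]\label{lem:extend}
Suppose that $H:\R\to\R$ is affine, with slope of modulus at least $\Theta>0$, on each interval $|x-s\delta|\le\varrho$, $s\in\Z$. Let $F$ be bounded and Lipschitz, with $F(x)=0$ for $|\langle x\rangle|>\varrho/2$. There is a function $\widehat F:\R^2\to\R$ with $\widehat F(x,H(x))=F(x)$ and $\|\widehat F\|_\infty\le\|F\|_\infty$, whose Lipschitz constant in each variable is at most
\[
\max\{\Lip(F)/\Theta,\ 4\|F\|_\infty/\varrho\}.
\]
\end{lemma}

We use two continuous, piecewise linear trapezoids. The function $\phi$ equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The function $\chi$ equals $1$ on $[2G,G^2/2]$ and vanishes outside $(G,G^2)$. Thus $\Lip(\phi)=2$ and $\Lip(\chi)=1/G$.

\paragraph{Amplitudes.}
Let $\bar a_3$ be the smallest element of $hG^{\Z}$ that is at least $\ell$. For $j\ge3$, set
\[
\bar a_{j+1}=\begin{cases}N^{1/4}\bar a_j,&j<m_0,\\ G\bar a_j,&j\ge m_0,\end{cases}
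\qquad a_j=\ell\lceil\bar a_j/\ell\rceil,\qquad n_j=n\frac{\bar a_{j+1}}{\bar a_j}.
\]
Set also $a_0=a_1=a_2=0$, $n_0=1$ and $n_1=n_2=L\coloneqq N^{7/8}$. Finally, let
\[
J_j=n_ja_j\quad(j\ge0),\qquad \bar K_j=2nhN^{-3j-3}\quad(0\le j\le q).
\]
We have $\delta_0N^{-14r-10}\le\bar a_3\le\delta_0$ and $(q-3)/4=14r+10$. Hence $\bar a_q\ge\delta_0$, $\bar a_{m_0}\ge hN^{q/4}$ and $\bar a_{q+3}\le hN^{-15q/4}$. Since $\delta_0\in hG^{\Z}$, it follows that $J_j$ is nondecreasing and
\begin{equation}\label{eq:amplitudes}
\begin{gathered}
n\bar a_{j+1}\le J_j\le2n\bar a_{j+1}\quad(j\ge3),\qquad
a_j=\bar a_j\in\delta\Z\quad(j\ge q),\\
\bar a_{m_0}\ge1,\qquad \delta\le J_{q+2}\le N^{-3}\bar K_q.
\end{gathered}
\end{equation}
For $j\le q$, choose $\beta_j\in\delta\Z-a_j$ within $\delta$ of $\bar K_j/n_j$. For $j>q$, put $\beta_j=0$. Define
\[
K_j=n_j\beta_j,\qquad E_j=K_j+J_j.
\]
For every $j$, we then have
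\begin{equation}\label{eq:congruence}
a_j,\beta_j\in\ell\Z,\qquad a_j+\beta_j\in\delta\Z.
\end{equation}
The decreasing numbers $K_j$ will allow the drift to recognize the iteration index while $J_j$ is still small.

For $j\le q$, both $K_j$ and $E_j$ equal $(1+o(1))\bar K_j$, and $\bar K_j\in2nhG^{\Z}$. For $j>q$, we have $E_j=n\bar a_{j+1}\in nhG^{\Z}$. Consequently,
\begin{equation}\label{eq:separation}
E_j\ge n\delta,\qquad |E_j-E_k|\ge\tfrac13\max\{E_j,E_k\}\quad(j\ne k).
\end{equation}

\paragraph{Time windows.}
Starting with $I_0=\{N-2\}$ and going \emph{backward} in time, lay out consecutive blocks of indices $I_0,I_1,\dots,I_M$. Each $I_j$ has a subset $I_j^\circ$ of $n_j$ \emph{active} indices, as follows.
\begin{itemize}[itemsep=1pt]
\item The block $I_1$ has $L$ indices. All indices of $I_0$ and $I_1$ are active.
\item The block $I_2$ has $L+1$ indices, all active except the largest.
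\item For $j\ge3$, the block $I_j$ has $2n_j+1$ indices. In increasing order, these are one \emph{barrier} index and then $n_j$ pairs, each an active index followed by a \emph{coin} index.
\end{itemize}
Let $i_*=\min I_M-1$. Since $M=o(\sqrt N)$,
\begin{equation}\label{eq:length}
N-i_*=O(N^{7/8}+M\sqrt N)=o(N).
\end{equation}
We say that $i$ \emph{precedes} $I_j$ if $i<\min I_j$, and \emph{follows} $I_j$ if $i>\max I_j$.

In the next two subsections we prescribe $D_i^m$ for $i_*\le i<N$ and $1\le m\le M$. All displacements not listed are zero. The symbols $e^m,\zeta^m$ denote the fields \eqref{eq:rep} of these prescribed displacements.

\subsection{Loss of the Lipschitz bounds}\label{sec:seed}

Define $\varsigma>0$ by $(1+\varsigma h)^L=N^4$, so that $\varsigma=O(N^{1/8}\log N)$. Put
\[
F(x)=\varsigma\langle x\rangle\,\phi\bigl(\langle x\rangle/(2d_2)\bigr).
\]
The first three displacements are
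\begin{equation}\label{eq:Dseed}
\begin{aligned}
D_i^1(x)&=\beta_0,&&i\in I_0,\\
D_i^2(x)&=\beta_1+hG^{-1}\dist(x,\alpha\Z),&&i\in I_1,\\
D_i^2(x)&=\alpha+d_1(2c(x)-1)\,\phi\bigl(2\langle x-\alpha\rangle/\alpha\bigr),\qquad&&i\in I_2,\\
D_i^3(x)&=\beta_2+hF(x),&&i\in I_2^\circ.
\end{aligned}
\end{equation}

\begin{lemma}[The first three iterations]\label{lem:seed}
For $m\le3$, $i\ge i_*$ and $x\in\R$, we have $|\zeta_i^m(x)|\le\delta/\sqrt h$ and
\begin{equation}\label{eq:rough}
\begin{aligned}
|e_i^m(x)|&\le E_{m-1}+\delta,\\
e_i^m(x)&\ge K_{m-1}-\delta\qquad&&\text{if $i$ precedes $I_{m-1}$},\\
e_i^m(x)&=0&&\text{if $i$ follows $I_{m-1}$}.
\end{aligned}
\end{equation}
Moreover, the following hold for every $s\in\Z$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $i\in I_2^\circ$, then $\zeta_i^2$ is affine on $|x-s\delta|\le d_1/2$, with slope of modulus at least $\kappa_0G^{-1}\sqrt T\,N^{3/8}$.
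\item If $i$ precedes $I_2$, then $e_i^3$ is affine on $|x-s\delta|\le\delta N^{-8}/2$, with slope $N^4-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along any path, the terms of \eqref{eq:Dseed} other than $\beta_{m-1}$ have total modulus at most
\[
Lh\alpha+(L+1)(\alpha+d_1)+2Lh\varsigma d_2\le\delta.
\]
Thus $\Sigma$ is within $\delta$ of $\beta_{m-1}$ times the number of remaining indices in $I_{m-1}^\circ$. This proves \eqref{eq:rough} and the bound on $\zeta^m$.

For (i), start from $x=s\delta+\vartheta$ with $|\vartheta|\le d_1/2$. The first displacement is $\alpha$. At the next index, which also lies in $I_2$, the cutoff equals $1$ and the displacement is $\alpha\pm d_1$. The sign is positive exactly when $\hat c(s+\hat\xi_i)=1$. At every later index of $I_2$, the position modulo $\delta$ is within $2d_1$ of $k\alpha$ for some $2\le k\le L$. As $L\alpha\le\delta/4$, the cutoff vanishes there.

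By \eqref{eq:lattice}, the chain therefore enters $I_1$ with offset $\vartheta\pm d_1+O(N\eta)$ from $\alpha\Z$. Each step in $I_1$ multiplies this offset by $1\pm h/G$ and adds a term of modulus at most $\eta$ that does not depend on $\vartheta$. Since $Lh\to0$ and $N\eta=o(d_1)$, the offset keeps its sign and its modulus stays in $[d_1/4,2d_1]$. For each realization of the noise, $\Sigma$ is thus affine in $\vartheta$ with slope $(1\pm h/G)^L-1$. Using $\E\xi=0$, we find that $\zeta_i^2$ has slope
\[
h^{-1/2}\kappa(s)\bigl[(1+h/G)^L-(1-h/G)^L\bigr].
\]
The bracket is at least $Lh/G$, which proves (i).

For (ii), each active step of $I_2$ multiplies the offset from $\delta\Z$ by $1+\varsigma h$, as long as its modulus is at most $d_2$. This remains true throughout, because $N^4(\delta N^{-8}/2+N\eta)\le d_2$. Hence $\Sigma$ is affine in $x$ with slope $N^4-1$.
\end{proof}

\subsection{Amplification of the error}\label{sec:amp}

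Let $\theta_j=0$ for odd $j$ and $\theta_j=w$ for even $j$. Define
\[
S_i=\ell\Z+\{0,w,2w\}+[-i\eta,i\eta],\qquad
S_i(\theta)=\delta\Z+\theta+[-i\eta,i\eta]\subset S_i,
\]
where $\theta\in\{0,w,2w\}$. A chain is \emph{at site $\theta$} at index $i$ if it lies in $S_i(\theta)$. Since $N\eta=w/N$, the function
\[
\iota_j(x)=\phi\bigl(2\langle x-\theta_j\rangle/w\bigr)
\]
agrees on $S_i$ with the indicator of $S_i(\theta_j)$. For $i\in I_j$ and $j\ge4$, put
\[
\Gamma_i(x)=\begin{cases}
2w-\theta_j,&\text{at the barrier index},\\
0,&\text{at active indices},\\
2w-\theta_j+c(x)(\theta_{j-1}-2w),&\text{at coin indices}.
\end{cases}
\]
For $4\le m\le M$, we prescribe
\begin{equation}\label{eq:Dlate}
\begin{aligned}
D_i^m(x)&=\beta_{m-1}+a_{m-1}\iota_{m-1}(x),\qquad&&i\in I_{m-1}^\circ&&\text{(collecting)},\\
D_i^m(x)&=\iota_m(x)\Gamma_i(x),&&i\in I_m&&\text{(branching)},\\
D_i^m(x)&=\theta_{m-1},&&i=i_*&&\text{(entry)}.
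\end{aligned}
\end{equation}
We need to follow iteration $m$ only on the sets
\[
S_i^m=\begin{cases}\R,&m\le3,\\ S_i,&m\ge4,\ i>i_*,\\ S_{i_*}(0),&m\ge4,\ i=i_*.\end{cases}
\]
They satisfy $S_i^{m+1}\subset S_i^m$. By \eqref{eq:lattice} and \eqref{eq:congruence}, one step of the chain with displacements $D^m$ maps $S_i^m$ into $S_{i+1}^m$.

\begin{lemma}[The later iterations]\label{lem:late}
Let $4\le m\le M$, $i\ge i_*$ and $x\in S_i^m$. Then \eqref{eq:rough} holds, as do the following statements.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $i\in I_{m-1}$, then $e_i^m(x)\in\beta_{m-1}\Z+a_{m-1}\Z$.
\item If $i>i_*$ precedes $I_{m-1}$, then $e_i^m=E_{m-1}$ at site $\theta_{m-1}$ and $e_i^m=K_{m-1}$ at site $2w$. At site $\theta_m$,
\[
|e_i^m(x)-K_{m-1}-pJ_{m-1}|\le2w
\]
for some $p\in\{0\}\cup[\kappa_0^2,1]$, with $p=0$ if $i$ precedes $I_m$.
\item At the entry index, $e_{i_*}^m(x)=E_{m-1}+\theta_{m-1}$.
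\item We have $\zeta_i^m(x)=0$ unless $i\in I_m^\circ$ and $x\in S_i(\theta_m)$. In that case,
\[
2G\le h|\zeta_i^m(x)|/\bar a_m\le G^2/2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each active index of $I_{m-1}$ contributes either $\beta_{m-1}$ or $\beta_{m-1}+a_{m-1}$ to $\Sigma$. Before this window the chain makes at most one nonzero displacement, of modulus at most $2w$. This gives \eqref{eq:rough} and (i).

By \eqref{eq:congruence}, a chain entering $I_{m-1}$ at site $\theta_{m-1}$ stays at that site and collects $E_{m-1}$. A chain entering at either of the other two sites keeps its residue modulo $\ell$, up to the errors in \eqref{eq:lattice}. It never reaches site $\theta_{m-1}$, so it collects $K_{m-1}$.

In $I_m$, only a chain at site $\theta_m$ is displaced. The barrier sends it to site $2w$. A coin index sends it to site $\theta_{m-1}$ if $c=1$, and to site $2w$ if $c=0$. Let $p$ be its probability of reaching $\theta_{m-1}$. Then $p=0$ for a start at or before the barrier, $p\in\{0,1\}$ for a start at a coin index, and $p\ge\kappa_0^2$ for a start at an active index. This proves (ii). The entry step sends site $0$ to site $\theta_{m-1}$, which gives (iii).

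Outside the exceptional case of (iv), all displacements are determined by the starting point. Hence $\Sigma$ is deterministic and $\zeta_i^m(x)=0$. In the exceptional case, let $s\delta$ be the multiple of $\delta$ nearest to $x$. Then
\[
\Sigma=K_{m-1}+2w-\theta_m+\hat c(s+\hat\xi_i)\,(J_{m-1}+\theta_{m-1}-2w).
\]
The last factor lies in $[n\bar a_m/2,\,2n\bar a_m]$. Lemma~\ref{lem:colour} and \eqref{eq:n} yield
\[
\tfrac12\kappa_0G^{3/2}\le h|\zeta_i^m(x)|/\bar a_m\le4G^{3/2},
\]
and (iv) follows from the choice of $G$.
\end{proof}

\subsection{Construction of the drift on one grid}\label{sec:drift}

The large displacements will come from a function of $\zeta$ alone. Put $\lambda=\bar a_{q+1}/h$ and
\[
R_\lambda(\zeta)=\sum_{\rho\in G^{\Z},\ \rho\ge\lambda}\rho\,\chi(|\zeta|/\rho).
\]
The summands are nonzero on disjoint sets, so $\Lip(R_\lambda)\le1/G$. Also, $R_\lambda(-1)=0$, and $R_\lambda(\zeta)=0$ for $|\zeta|\le G\lambda$. Note that $\delta/\sqrt h\le\lambda\le N^{-2}$.

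The small displacements are switched on by the \emph{gates}
\[
\gamma_k(e)=\phi\bigl(N(e/K_k-1)\bigr)\quad(0\le k\le q),\qquad
\omega_k(e)=\phi\bigl(2(e-E_k)/\ell\bigr)\quad(3\le k\le M).
\]
The next lemma shows that each gate opens at the intended iteration only.

\begin{lemma}[Action of the gates]\label{lem:gates}
Let $1\le m\le M$ and $x\in S_i^m$, and write $e=e_i^m(x)$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $i\in I_j$, $1\le j\le q+2$ and $0\le k\le\min\{j-1,q\}$, then $\gamma_k(e)=\one_{\{m=k+1\}}$. For $m\ne k+1$, we also have $|e-K_k|\ge K_k/2$.
\item If $i\in I_j$ and $j\ge5$, then $\omega_{j-2}(e)\,\phi(2\langle x\rangle/\ell)=\one_{\{m=j-1\}}\iota_j(x)$.
\item If $i=i_*$ and $3\le k\le M$, then $\omega_k(e)=\one_{\{m=k+1\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use \eqref{eq:rough} and \eqref{eq:amplitudes}. If $m\le k$, then $e\ge K_{m-1}-\delta\ge2K_k$. If $m=k+1$, then $e=K_k(1+O(N^{-3}))$. If $k+2\le m\le j+1$, then $|e|\le E_{m-1}+\delta=O(N^{-3}K_k)$. If $m>j+1$, then $e=0$.

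For (ii), the factor $\phi(2\langle x\rangle/\ell)$ equals $1$ at the three sites and vanishes on the rest of $S_i$. When $m\ge4$, we may therefore assume that $x$ is at a site. Suppose first that $m=j-1$. By Lemma~\ref{lem:late}(ii), $e=E_{j-2}$ at site $\theta_j=\theta_{m-1}$. At the other two sites, $|e-E_{j-2}|\ge J_{j-2}-2w\ge\ell/2$, as required.

For $m\ne j-1$, we must show that $|e-E_{j-2}|\ge\ell/2$. If $j\le q+2$, this follows from (i) with $k=j-2$, because $J_{j-2}+\ell=o(K_{j-2})$. Let $j>q+2$, so that $E_{j-2}=n\bar a_{j-1}$. There are five cases.
\begin{itemize}[itemsep=1pt]
\item If $m\le q+1$, then $e=(1+o(1))E_{m-1}$, and \eqref{eq:separation} applies.
\item If $q+1<m\le j-2$, then $e\le J_{j-3}+\delta\le E_{j-2}/G+\delta$.
\item If $m=j$, then Lemma~\ref{lem:late}(ii) gives either $|e|\le2w$ or $e\ge\kappa_0^2J_{j-1}-2w\ge16E_{j-2}-2w$.
\item If $m=j+1$, then $e\in\bar a_j\Z$ by Lemma~\ref{lem:late}(i). Thus $e$ is an even multiple of $\bar a_{j-1}\ge\ell$, whereas $E_{j-2}$ is an odd multiple.
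\item If $m>j+1$, then $e=0$.
\end{itemize}
Each case gives the required distance.

For (iii), we have $|e-E_{m-1}|\le\delta$ for all $m$, and $|e-E_{m-1}|\le w\le\ell/4$ for $m\ge4$. The claim follows from \eqref{eq:separation}.
\end{proof}

We now apply Lemma~\ref{lem:extend} to the affine pieces found in Lemma~\ref{lem:seed}. It gives functions $\widehat F_i$ such that, for all $x\in\R$,
\begin{equation}\label{eq:Fhat}
\begin{aligned}
\widehat F_i(x,\zeta_i^2(x))&=F(x),&&i\in I_2^\circ,\\
\widehat F_i(x,e_i^3(x))&=a_3\iota_3(x)/h,&&i\in I_3^\circ,\\
\widehat F_i(x,e_i^3(x))&=\iota_4(x)\Gamma_i(x)/h,\qquad&&i\in I_4.
\end{aligned}
\end{equation}
In the first line, the right-hand side vanishes for $|\langle x\rangle|>2d_2$, is bounded by $2\varsigma d_2$ and has Lipschitz constant at most $3\varsigma$. Here $\varrho=d_1/2$ and $\Theta$ is of order $N^{3/8}$. In the other two lines, it vanishes for $|\langle x\rangle|>2w$, has size $O(\delta N^{-9})$ and has Lipschitz constant $O(N^3)$. Here $\varrho=\delta N^{-8}/2$ and $\Theta=N^4-1$. In all cases, therefore, $\Lip(\widehat F_i)=o(1)$ and $h\|\widehat F_i\|_\infty\le\delta$.

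For $i\in I_j^\circ$, define the collecting term
\[
P_i^{\mathrm c}(x,e,\zeta)=\begin{cases}
\gamma_0(e)\,D_i^2(x),&j=1,\\
\gamma_1(e)\,[\beta_2+h\widehat F_i(x,\zeta)],&j=2,\\
\gamma_2(e)\,[\beta_3+h\widehat F_i(x,e)],&j=3,\\
\gamma_{j-1}(e)\,[\beta_j+a_j\chi(h|\zeta|/\bar a_j)],&4\le j\le q.
\end{cases}
\]
For $i\in I_j$, define the branching term
\[
P_i^{\mathrm b}(x,e)=\begin{cases}
\gamma_0(e)\,D_i^2(x),&j=2,\\
\gamma_2(e)\,h\widehat F_i(x,e),&j=4,\\
\omega_{j-2}(e)\,\phi(2\langle x\rangle/\ell)\,\Gamma_i(x),&5\le j\le M.
\end{cases}
\]
Both terms are zero in all other cases. Set $P_i=P_i^{\mathrm c}+P_i^{\mathrm b}$ for $i>i_*$, and
\[
P_{i_*}(x,e,\zeta)=w\sum_{3\le k\le M,\ k\text{ odd}}\omega_k(e).
\]
With the hat function $\Lambda(t)=(1-2|t|/h)^+$, define
\begin{equation}\label{eq:Btilde}
\begin{aligned}
\widetilde B(t,x,e,\zeta)={}&\frac{\phi(\zeta)}h\sum_{i=i_*}^{N-3}\Lambda(t-t_i)P_i(x,e,\zeta)\\
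&+\frac{\beta_0}h\,\phi(2\zeta+2)\bigl[\Lambda(t-t_{N-2})-\Lambda(t-t_{N-2}-h/2)\bigr].
\end{aligned}
\end{equation}
We call the first line the \emph{gated part} and the second the \emph{starting part}. The negative hat vanishes on $\pi$. It will cancel the positive hat on finer grids.

Let $\mathcal T\subset(0,\infty)$ be the union of the supports of all the gates. This set is compact, and the gated part vanishes for $e\notin\mathcal T$. By \eqref{eq:separation},
\begin{equation}\label{eq:logmeasure}
\int_{\mathcal T}\frac{\mathrm de}e=O\Bigl(\frac1N+\frac{M\ell}{n\delta}\Bigr)=o(1).
\end{equation}

\begin{proposition}[Realization on one grid]\label{prop:onegrid}
The function $\widetilde B$ is $3/G$-Lipschitz in each variable. It vanishes at $(e,\zeta)=(0,0)$ and for $t\notin[t_{i_*}-h/2,\,T-h]$. If a test equation satisfies $B(t_i,\cdot)=R_\lambda+\widetilde B(t_i,\cdot)$ for $i_*\le i<N$, then
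\[
u_i^{\pi,m}(x)=x+e_i^m(x),\qquad v_i^{\pi,m}(x)=1+\zeta_i^m(x)
\]
for $1\le m\le M$, $i_*\le i<N$ and $x\in S_i^m$.
\end{proposition}

\begin{proof}
\textit{Part 1: Regularity.}
The vanishing properties follow from \eqref{eq:Btilde}. Since $|P_i|\le K_0=\beta_0$ and $K_0/h=O(N^{-5/2})$, the hats and the cutoffs $\phi(\zeta)$, $\phi(2\zeta+2)$ contribute $o(1)$ to the Lipschitz constants. At most one summand of the gated part is nonzero at any time, so it remains to consider $P_i/h$.

The gate $\gamma_k$ has Lipschitz constant $2N/K_k$ and multiplies a factor of size $O(N^{-3}K_k)$. It therefore contributes $O(N^{-1})$. The gates $\omega_k$ have disjoint supports. They, the cutoff $\phi(2\langle x\rangle/\ell)$ and $\Gamma_i$ contribute $O(w/(\ell h))=O(N^{-1})$. On $I_2$, the function $D_i^2/h$ has Lipschitz constant $O(d_1/(\alpha h))=O(N^{-1})$. The functions $\widehat F_i$ contribute $o(1)$. The only other contributions are $1/G$ in $x$ on $I_1$, and $a_j/(G\bar a_j)\le2/G$ in $\zeta$ on $I_j^\circ$. This proves the Lipschitz bound.

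\smallskip\noindent
\textit{Part 2: Identification of the iterates.}
The first iteration evaluates $B$ at $\zeta=-1$. Only the starting part is nonzero there, and it produces $D^1$.

Suppose that the claim holds for some $m<M$. The sets $S_i^{m+1}\subset S_i^m$ are invariant for the chain with displacements $D^{m+1}$. It is therefore enough to verify \eqref{eq:feedback} on these sets. On the grid, the starting part can be nonzero only at $i=N-2$. It vanishes there because $\zeta_{N-2}^m=0$.

If $m\le q$, Lemmas~\ref{lem:seed} and \ref{lem:late} give $|\zeta_i^m|\le G\lambda\le1/2$. Hence $R_\lambda(\zeta_i^m)=0$ and $\phi(\zeta_i^m)=1$. If $m>q$, Lemma~\ref{lem:late}(iv) gives
\[
hR_\lambda(\zeta_i^m(x))=\one_{\{i\in I_m^\circ\}}\,a_m\iota_m(x).
\]
This is the prescribed collecting displacement, since $\beta_m=0$. In this case, we still have $\phi(\zeta_i^m)=1$ for $i\notin I_m$.

Now evaluate $P_i$ at $(x,e_i^m(x),\zeta_i^m(x))$. For $i\in I_j^\circ$ with $1\le j\le q$, Lemma~\ref{lem:gates}(i) shows that $P_i^{\mathrm c}$ vanishes unless $m=j$. When $m=j$, it equals $D_i^{m+1}(x)$ by \eqref{eq:Fhat} and Lemma~\ref{lem:late}(iv). For $i\in I_j$, Lemma~\ref{lem:gates}(i)--(ii) and \eqref{eq:Fhat} show that $P_i^{\mathrm b}$ vanishes unless $m=j-1$, in which case it equals $D_i^{m+1}(x)$. Finally, by Lemma~\ref{lem:gates}(iii), $P_{i_*}$ equals $w$ for even $m\ge4$ and zero otherwise. This is $D_{i_*}^{m+1}$. Thus \eqref{eq:feedback} holds at every index.
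\end{proof}

\subsection{One equation for infinitely many grids}\label{sec:glue}

We place the preceding constructions in disjoint time intervals that accumulate at $T$. The freedom in the choice of $n$ lets the error created on a fine grid pass through the earlier intervals without opening their gates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Part 1: Choice of the grids.}
We choose $N_1<N_2<\cdots$, and an odd integer $n$ for each, by induction. Denote the objects of stage $k$ by $h_k,\lambda_k,\widetilde B_k,\mathcal T_k$, and put $h_0=T$, $\lambda_0=1$ and $\mathcal T_{<k}=\bigcup_{k'<k}\mathcal T_{k'}$. Quantities without a stage index refer to the current stage $k$. We require that
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $t_{i_*}-h_k/2\ge T-h_{k-1}/2$ and $n\ge2^{m_0}$;
\item $\lambda_k\le\min\{\lambda_{k-1},\,h_k/(2G)\}$;
\item $\int_{\mathcal T_k}\mathrm de/e<2^{-k}\log2$;
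\item $\dist(E_j,\mathcal T_{<k})>\delta$ for $0\le j\le M$.
\end{enumerate}
Conditions (a)--(c) hold for all large $N_k$, by \eqref{eq:length}, $\lambda\le N^{-2}$ and \eqref{eq:logmeasure}.

For (d), note that $\mathrm de/e$ is invariant under dilations and gives $\mathcal T_{<k}$ mass less than $\log2$. The dilates of $(G^{3/2},2G^{3/2})$ by the elements of $\sqrt T\,G^{\Z}$ are disjoint, and each has mass $\log2$. Hence there is $\nu_0\in(G^{3/2},2G^{3/2})$ such that $\nu_0\sqrt T\,G^{\Z}$ misses $\mathcal T_{<k}$. By compactness, the distance from $\{0\}\cup\nu\sqrt T\,G^{\Z}$ to $\mathcal T_{<k}$ has a positive lower bound for $\nu$ near $\nu_0$. Take $n$ odd with $|n\sqrt h-\nu_0|\le\sqrt h$. For $j>q$,
\[
E_j\in nhG^{\Z}=(n\sqrt h)\sqrt T\,G^{\Z},
\]
while $\delta$ and $E_0,\dots,E_q$ tend to zero. So (d) also holds for large $N_k$.

\smallskip\noindent
\textit{Part 2: The drift.}
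Let $R(t,\zeta)=R_{\lambda_k}(\zeta)$ for $T-h_{k-1}/2\le t\le T-h_k$, and $R(t,\zeta)=R_{\lambda_1}(\zeta)$ for $t\le T/2$. Interpolate linearly in $t$ on the gaps $[T-h_k,\,T-h_k/2]$. Since $\|R_{\lambda_k}-R_{\lambda_{k+1}}\|_\infty\le\lambda_k$, condition (b) makes $R$ $1/G$-Lipschitz in each variable. Define
\[
B=R+\sum_{k\ge1}\widetilde B_k.
\]
By (a), the $\widetilde B_k$ have disjoint time supports. Thus $B$ is $4/G$-Lipschitz in each variable and extends continuously to $t=T$. It satisfies $B(t,x,0,0)=0$. The corresponding drift $b$ is $8/G$-Lipschitz, and hence $\varepsilon$-Lipschitz, in each variable. Moreover, $b(t,x,0,0)$ is the sum of the starting parts, which is bounded and independent of $x$.

\smallskip\noindent
\textit{Part 3: Propagation to time zero.}
Fix $N=N_k$. Proposition~\ref{prop:onegrid} determines the iterates for $i\ge i_*$. We claim that, in iterations $2,\dots,M$, the drift vanishes on $S_i(0)$ for every $i<i_*$. At these indices, only $R$ and the $\widetilde B_{k'}$ with $k'<k$ can contribute. If $|\zeta|\le\lambda_k$, then $R$ and all starting parts vanish. If in addition $e$ is within $\delta$ of some $E_j$, then the gated parts vanish by (d).

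The drift of the first iteration does not depend on $x$, so $v_i^{\pi,1}=1$. For $k'<k$, the number $h_{k'}/2$ is a multiple of $h_k$. The two hats in the starting part of $\widetilde B_{k'}$ therefore have equal sums over the present grid. It follows that $u_i^{\pi,1}(x)-x=E_0$ for $i<i_*$, except possibly when
\[
T-\tfrac52h_{k'}<t_i<T-h_{k'}\qquad\text{for some }k'<k.
\]
At such times, all gated parts are identically zero. This proves the claim for the second iteration.

Suppose that the claim holds for iteration $m$, where $2\le m<M$. A chain started in $S_i(0)$ then stays at site $0$ until index $i_*$. Hence $u_i^{\pi,m}(x)-x$ is an average of values of $e_{i_*}^m$ on $S_{i_*}(0)$. By Lemmas~\ref{lem:seed} and \ref{lem:late}(iii), these values are within $\delta$ of $E_{m-1}$. Therefore
\[
|u_i^{\pi,m}(x)-x-E_{m-1}|\le\delta,\qquad
|v_i^{\pi,m}(x)-1|\le\delta/\sqrt h\le\lambda_k,
\]
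and the claim follows for iteration $m+1$.

Since $x_0=0\in S_0(0)$, Lemma~\ref{lem:late}(iii) and \eqref{eq:amplitudes} now give, for $m_0\le m\le M$,
\[
Y_0^{\pi,m}=E_{m-1}+\theta_{m-1}\ge n\bar a_m\ge nG^{m-m_0}\ge2^m.\qedhere
\]
\end{proof}

\begin{remark}[Where the Gaussian argument breaks down]
By Lemma~\ref{lem:seed} and Proposition~\ref{prop:onegrid}, on the selected grids $\max_i\Lip(v_i^{\pi,2})$ is at least a constant times $N^{3/8}$, and $\max_i\Lip(u_i^{\pi,3})\ge N^4$. The invariant Lipschitz class of \cite[Theorem 3.4]{HO} is thus lost at the second iteration.
\end{remark}

\begin{remark}[The discrete equation is well posed]
Consider any square-integrable solution of the coupled discrete system for a test equation. Let $b_i$ be its drift values, and put $\mathcal N=h\sum_i\E b_i^2$. Then
\[
Y_i-X_i=\E_i\sum_{j\ge i}hb_j,\qquad Z_i-1=h^{-1/2}\E_i\Bigl[\xi_i\sum_jhb_j\Bigr],
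\]
where $\E_i$ conditions on $\xi_0,\dots,\xi_{i-1}$. The inequalities of Jensen and Bessel give $\E|Y_i-X_i|^2\le T\mathcal N$ and $h\sum_i\E|Z_i-1|^2\le T\mathcal N$. Hence $\mathcal N\le2\varepsilon^2(T^2+T)\mathcal N$. For small $\varepsilon$, the discrete solution is therefore unique and has the exact value $Y_0=0$. All of the error in Theorem~\ref{thm:main} is iteration error.
\end{remark}

\section{Convergence analysis}\label{sec:pos}

We return to general coefficients. We first bound the duration of an instability and then give a condition on $\mu$ that excludes it.

\subsection{An upper bound for arbitrary increments}

\begin{proposition}[Recovery after $O(\sqrt N)$ iterations]\label{prop:upper}
Let Assumption~\ref{ass:lip} hold, and let $(u^\pi,v^\pi)$ be a fixed point of \eqref{eq:scheme} with $\Lip(u_i^\pi)\le L_u$ for all $i$. Put
\[
\Delta_i^m=\max\bigl\{\|u_i^{\pi,m}-u_i^\pi\|_\infty,\ \sqrt h\,\|v_i^{\pi,m}-v_i^\pi\|_\infty\bigr\},
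\qquad \Delta^m=\max_{i<N}\Delta_i^m,
\]
and suppose that $\Delta^1<\infty$. There are $C,h_*>0$, depending only on $C_0,L_u,T$, such that for $h\le h_*$,
\[
\Delta^m\le e^{C\sqrt N}\,2^{1-m}\Delta^1,\qquad m\ge1.
\]
\end{proposition}

\begin{proof}
Let $m\ge2$ and $h\le1$, and set $\Delta_N^m=0$. The one-step means of iteration $m$ and of the fixed point differ by at most $2C_0\sqrt h\,\Delta_i^{m-1}$. The corresponding $Y$-values at index $i+1$ therefore differ by at most
\[
s=\Delta_{i+1}^m+2C_0L_u\sqrt h\,\Delta_i^{m-1}.
\]
Only the Lipschitz constant of the fixed point enters here. From \eqref{eq:scheme} we obtain $\sqrt h\,|v_i^{\pi,m}-v_i^\pi|\le s$ and $(1-C_0h)|u_i^{\pi,m}-u_i^\pi|\le(1+C_0\sqrt h)s$. Thus, for some $C_1$ and small $h$,
\[
\Delta_i^m\le(1+C_1\sqrt h)\Delta_{i+1}^m+C_1\sqrt h\,\Delta_i^{m-1}.
\]
Let $\beta=(1+C_1\sqrt h)/(1-2C_1\sqrt h)$. Induction on $m$, and backward in $i$, gives $\Delta_i^m\le2^{1-m}\beta^{N-i}\Delta^1$. Finally, $\beta^N\le e^{C\sqrt N}$.
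\end{proof}

For a Lipschitz test equation with bounded $b(t,x,0,0)$, formula \eqref{eq:rep} bounds $\Delta^1$ uniformly in $N$. Hence there is a constant $C'$ such that $|Y_0^{\pi,m}|\le2^{-m/2}$ for large $N$ and $m\ge C'\sqrt N$. In Theorem~\ref{thm:main}, the condition $M_N=o(\sqrt N)$ therefore cannot be replaced by $M_N=O(\sqrt N)$.

\subsection{Increments with an absolutely continuous component}

The following coupling replaces Gaussian smoothing. It is the construction of \cite{LW} and \cite[Section 3.1]{HMW}, and we recall its proof in the appendix.

\begin{lemma}[Coupling of the increments]\label{lem:coupling}
Suppose that $\mu$ has a nonzero absolutely continuous component. There are $p_0,r_0>0$ such that, for every $0<a\le r_0$, there are random variables $\xi,\xi'$ of law $\mu$ for which $\xi'-\xi$ equals $a$, $-a$, $0$ with probabilities $p_0$, $p_0$, $1-2p_0$.
\end{lemma}

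\begin{theorem}[Uniform geometric convergence]\label{thm:positive}
Let Assumptions~\ref{ass:lip}--\ref{ass:g} hold, and let $\mu$ have mean zero, variance one and a nonzero absolutely continuous component. There is $T_0>0$, depending only on $\mu,C_0,\underline\sigma,\overline\sigma$, such that for $T\le T_0$ and all $N,m,i$,
\[
\Lip(u_i^{\pi,m})\le L_u\coloneqq C_0+1,\qquad
\Lip(v_i^{\pi,m})\le L_v\coloneqq\overline\sigma C_0+1.
\]
Moreover, \eqref{eq:scheme} has a fixed point $(u^\pi,v^\pi)$ with
\[
|u_i^{\pi,m}(x)-u_i^\pi(x)|^2+h|v_i^{\pi,m}(x)-v_i^\pi(x)|^2\le C(1+|x|^2)2^{-m},
\]
where $C$ is independent of $N,m,i,x$.
\end{theorem}

\begin{proof}
Consider one iteration whose inputs satisfy the two Lipschitz bounds. Denote its one-step means by $A_i$ and its output fields by $\Phi_i,\psi_i$. Its drift is Lipschitz in $x$ with constant $K=C_0(1+L_u+L_v)$. We take $T$ so small that $KT<1$.

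\smallskip\noindent
\textit{Part 1: The $Y$-field.}
The backward stability estimate \cite[Lemma 3.1]{HO} states that two backward steps with the same increment satisfy
\begin{equation}\label{eq:stability}
|\Delta Y_i|^2+C^{-1}h|\Delta Z_i|^2\le(1+Ch)\E_i|\Delta Y_{i+1}|^2+Ch|\Delta X_i|^2
\end{equation}
for small $h$, with $C$ depending only on $C_0$. Its proof uses only that the increment has conditional mean zero and variance $h$, so it applies here. It gives
\[
\Lip(\Phi_i)^2\le(1+Ch)(1+Kh)^2\Lip(\Phi_{i+1})^2+Ch.
\]
Hence $\Lip(\Phi_i)^2\le(C_0^2+CT)e^{(C+2K)T}\le L_u^2$ for small $T$.

\smallskip\noindent
\textit{Part 2: The $Z$-field.}
We may assume that the inputs, $b(t_i,\cdot)$ and $f(t_i,\cdot)$ are continuously differentiable. Indeed, mollification preserves their Lipschitz bounds and approximates them uniformly, and for fixed $N$ the outputs then converge uniformly by backward induction. With such data, $\Phi_i$ and $\psi_i$ are continuously differentiable, and
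\begin{align}
\psi_i'(x)&=A_i'(x)\,h^{-1/2}\,\E\Bigl[\xi\bigl(\Phi_{i+1}'(A_i(x)+\sigma_i\sqrt h\,\xi)-\Phi_{i+1}'(A_i(x))\bigr)\Bigr],\label{eq:psi}\\
\Phi_i'(x)&=\E\,\Phi_{i+1}'(A_i(x)+\sigma_i\sqrt h\,\xi)+h\mathcal R_i(x).\label{eq:Phi}
\end{align}
If $\Lip(\psi_i)\le L_v$, the remainder satisfies $|\mathcal R_i|\le H\coloneqq K(L_u+1)$.

Put $\tau=r_0\underline\sigma\sqrt h$, $\varrho=2r_0\underline\sigma\sqrt T$ and $\gamma=H/(p_0r_0^2\underline\sigma^2)$. Thus $\varrho\ge2\tau$ and $p_0\gamma\tau^2=Hh$. Define
\[
\Omega(0)=0,\qquad \Omega(s)=\gamma\bigl[2\tau^2+\varrho^2-((\varrho-s)^+)^2\bigr]\quad(s>0).
\]
This function is concave and nondecreasing. It is $2\gamma\varrho$-Lipschitz on $(0,\infty)$, and $\Omega(s)\le2\gamma\tau^2+2\gamma\varrho s$. We prove by backward induction that
\begin{equation}\label{eq:modulus}
|\Phi_i'(x)-\Phi_i'(y)|\le c_i|x-y|+\Omega(|x-y|),
\end{equation}
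where $c_N=C_0$ and $c_i=(1+Kh)(c_{i+1}+4Hh/\varrho)+2\gamma\varrho Kh$. Note that
\[
c_i\le\bar c\coloneqq e^{KT}(C_0+4HT/\varrho+2\gamma\varrho KT),
\]
and that $\bar c\to C_0$ as $T\to0$.

Assumption~\ref{ass:g} gives \eqref{eq:modulus} at $N$. Suppose it holds at $i+1$. Then \eqref{eq:psi} yields
\[
|\psi_i'|\le(1+KT)\bigl[\overline\sigma(\bar c+2\gamma\varrho)+2H\sqrt T/p_0\bigr],
\]
which is at most $L_v$ for small $T$. In particular, $|\mathcal R_i|\le H$.

For $x\ne y$, let $D=|A_i(x)-A_i(y)|$, so that $0<D\le(1+Kh)|x-y|$. By Lemma~\ref{lem:coupling}, we can couple the next states so that their distance $D'$ equals $D\pm\min\{D,\tau\}$ with probability $p_0$ each, and $D$ otherwise. In particular, $\E D'=D$. If $D\le\varrho/2$, the corresponding second difference of $\Omega$ is $-2\gamma\tau^2$ for $D>\tau$, and $-2\gamma(\tau^2+D^2)$ for $D\le\tau$. Thus $\E\Omega(D')\le\Omega(D)-2Hh$. If $D>\varrho/2$, concavity gives $\E\Omega(D')\le\Omega(D)$, and $2Hh\le4HhD/\varrho$. In both cases, \eqref{eq:Phi} gives
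\[
|\Phi_i'(x)-\Phi_i'(y)|\le(c_{i+1}+4Hh/\varrho)D+\Omega(D)\le c_i|x-y|+\Omega(|x-y|).
\]
This closes the backward induction. Both Lipschitz bounds now follow by induction on $m$.

\smallskip\noindent
\textit{Part 3: Contraction.}
The rest is the argument of \cite[Lemma 3.6 and Theorem 3.7]{HO}. Let $X^m$ be the forward chain of iteration $m$ started at $(i_0,x)$. Let $\mathcal E_m$ be the supremum over $(i_0,x)$ of
\[
\frac1{1+|x|^2}\Bigl(\max_{i\ge i_0}\E|(u_i^{\pi,m}-u_i^{\pi,m-1})(X_i^m)|^2
+h\sum_{i=i_0}^{N-1}\E|(v_i^{\pi,m}-v_i^{\pi,m-1})(X_i^m)|^2\Bigr).
\]
The increments cancel in $X^{m+1}-X^m$. For $T\le1$, the Lipschitz bounds and Gronwall's inequality give
\[
\max_i\E|X_i^{m+1}-X_i^m|^2\le CT(1+|x|^2)\mathcal E_m.
\]
By \eqref{eq:stability}, the same bound holds, with a larger constant, for $\max_i\E|\Delta Y_i|^2+h\sum_i\E|\Delta Z_i|^2$. Using the Lipschitz bounds again to compare the fields at $X^{m+1}$, we get $\mathcal E_{m+1}\le CT\mathcal E_m$, with $C$ depending only on $C_0$ and $\overline\sigma$.

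The second-moment estimate in \cite[Lemma 3.6]{HO}, which also uses only the first two moments of the increments, and the bound $|v_i^{\pi,1}|\le\overline\sigma L_u$ show that $\mathcal E_1$ is bounded uniformly in $N$. Take $CT\le1/2$, choose $i_0=i$ and sum the successive differences. This gives the stated estimate for the limiting fields. They form a fixed point by dominated convergence in \eqref{eq:scheme}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For scalar $Z$-coupled FBSDEs under the assumptions of \cite{HO}, uniform convergence of the Markovian iteration depends on more than the low-order moments of the increments. Any absolutely continuous component ensures geometric convergence on short horizons. Every finitely supported law admits a Lipschitz equation, with arbitrarily weak coupling, whose iterates grow exponentially for any prescribed $o(\sqrt N)$ number of iterations along a sequence of grids.

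The example is a worst-case construction for the scheme with exact expectations. It uses spatial scales far below floating-point precision, and we have not optimized $m_0$. It limits what can be proved under Lipschitz assumptions and does not predict the behaviour of implementations based on interpolation or regression. We have not determined whether a smoother drift excludes the instability, or what happens for singular increment laws with infinite support.

\appendix
\section{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:colour}]
Let $k_*$ be the value of $\hat\xi$ at $\xi_{\max}$. All other values of $\hat\xi$ are smaller. Fix $s_0\in\Z$ and put $\hat c=0$ below $s_0+k_*$. For $s=s_0,s_0+1,\dots$, choose $\hat c(s+k_*)$ in turn. All other terms of $\kappa(s)$ have already been fixed, and the two choices give values of $\kappa(s)$ that differ by $2\kappa_0$. One of them therefore gives $|\kappa(s)|\ge\kappa_0$. Let $s_0\to-\infty$ and take a pointwise convergent subsequence in $\{0,1\}^{\Z}$. The limit satisfies this inequality for all $s$. Finally, the Cauchy--Schwarz inequality gives $\kappa(s)^2\le\E\,\hat c(s+\hat\xi)\le1$.
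\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Define $\widehat F(x,H(x))=F(x)$ on the graph of $H$. To compare two points $x,x'$, we may assume $F(x)\ne0$, so that $|x-s\delta|\le\varrho/2$ for some $s$. If $|x'-s\delta|\le\varrho$, then
\[
|F(x)-F(x')|\le\Theta^{-1}\Lip(F)\,|H(x)-H(x')|.
\]
Otherwise $|x-x'|\ge\varrho/2$, and $|F(x)-F(x')|\le4\|F\|_\infty|x-x'|/\varrho$. Thus $\widehat F$ has the stated Lipschitz constant on the graph, for the $\ell^1$ metric. By McShane's theorem \cite{Mc}, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Truncating the extension at $\pm\|F\|_\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $p$ be the density of the absolutely continuous component, and put $p_0=\frac14\int p$. Translation is continuous in $L^1$, so there is $r_0>0$ such that $\int\min\{p(x),p(x+a)\}\,\mathrm dx\ge2p_0$ for $0<a\le r_0$. Hence there is a measure $\nu$ of mass $p_0$ such that both $\nu$ and its translate $\nu_a$ by $a$ are at most $\mu/2$. Give the pairs $(x,x+a)$ and $(x+a,x)$ each the weight $\nu(\mathrm dx)$, and place the nonnegative measure $\mu-\nu-\nu_a$ on the diagonal. Both marginals of this coupling equal $\mu$.
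\end{proof}

\end{document}
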